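# A SHARP THRESHOLD FOR RECOVERING DATA FROM LAPLACIAN KERNEL HASHES WITHOUT THE KEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiménez, Elizalde and Raj approximate the Laplacian kernel by keeping one parity bit from each of many Cauchy projections. They suggest that a server which does not know the projections can classify the hashes without learning their content. We ask how many records can share a secret key before their hashes determine them. In dimension $N$ the answer is $\log_2N+\log_2\log_2N+O(1)$, and we find the exact number except in a sparse set of dimensions. From that number on, the distribution of the hash bits determines almost every data set, up to the order, signs and offsets of its features. For their 6,553 audio features the threshold is 18 recordings, whereas the kernel matrix needs at least 13,106. For uniformly random data we also give a polynomial-time attack that uses $O(\log N)$ records and $O(N\log N)$ bits per record.

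***Index Terms***— Laplacian Kernel, Hash, Privacy, Identifiability, Diophantine Approximation

## 1. INTRODUCTION AND RELATED WORK

Binary hashes let a kernel machine run on short bit strings. The scheme of Jiménez, Elizalde and Raj [1] does this for the Laplacian kernel, by replacing the Gaussian projections of universal embeddings [2, 3] with Cauchy projections. Its authors also propose it for private cloud classification, with the projections and dithers kept as a secret key.

The existing privacy analysis of universal embeddings bounds what the hashes of two signals say about each other [2]. For Gaussian projections, pairs are all that matter: the joint law of any number of hashes depends only on the Euclidean distances. Hence the server learns the kernel matrix and nothing else. For Cauchy projections this argument fails, and to our knowledge the information carried by more than two hashes has not been studied.

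Known attacks on related schemes use the key [4], hashes of chosen inputs [5], or known inputs [6]. Recovery with none of these is a form of independent component analysis (ICA), in which the data form the mixing matrix. Without quantization, the identifiability of overcomplete ICA is well understood [7, 8], but a one-bit output leaves only finitely many probabilities to observe. The binary ICA model of [9] relies on non-stationary sources, on the grounds that binarization destroys non-Gaussianity, and supports identifiability by experiments and a heuristic parameter count.

In this paper we prove that, for the hash of [1], a corrected parameter count gives the threshold for global recovery. Statements of this kind are familiar for algebraic models such as tensor decomposition [10]. Those methods do not apply here, because the probabilities have corners on a dense set of hyperplanes. Our proof uses the corners to identify the data.

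Section 2 states the threshold and outlines its proof. Section 3 gives the efficient attack. Section 4 discusses both results and Section 5 concludes.

## 2. METHODS

This section describes what the server observes and when that determines the data. Full proofs are in the Appendix.

### 2.1. The Joint Law of the Hashes

**Definition** [1]. Let $a\in\mathbb R^N$ have independent Cauchy$(\gamma)$ entries, and let $u$ be independent and uniform on $[0,2]$. The hash bit of $x\in\mathbb R^N$ is $h(a\cdot x+u)$, where
$$h(t)=2(\lfloor t\rfloor \bmod 2)-1 .$$
A key consists of $M$ independent pairs $(a,u)$.

Let the records $x_1,\dots,x_n$, with $n\ge2$, be the rows of a matrix $X$. A server without the key sees $M$ independent copies of the pattern $b=(h(a\cdot x_i+u))_{i\le n}$. We write $P_X$ for the law of $b$. We take $\gamma$ to be known; otherwise one overall scale is lost.

**Definition.** Two $n\times N$ matrices are *equivalent* if one is obtained from the other by permuting columns, changing their signs and adding a constant to each. We call $X$ *exposed* if $P_Y=P_X$ holds only for $Y$ equivalent to $X$.

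Equivalent matrices have the same law, so an exposed matrix reveals as much as it possibly could.

For a nonempty set $S\subseteq\{1,\dots,n\}$ of even size, let $\Lambda_S$ be the set of integer vectors that are odd on $S$, zero elsewhere, and sum to zero. Put $\Pi_S(k)=\prod_{i\in S}k_i$, and define $F_S$ by
$$\mathbb E\prod_{i\in S}b_i=\Big(-\frac4{\pi^2}\Big)^{|S|/2}F_S(X).$$

**Proposition 1.** The law $P_X$ and the vector $F(X)=(F_S(X))_S$ determine each other. If $|S|=2$, or if the records are affinely independent, then
$$F_S(X)=\sum_{k\in\Lambda_S}\frac{\exp(-\pi\gamma\|X^{T}k\|_1)}{\Pi_S(k)}. \tag{1}$$

For $|S|=2$ this is a multiple of the Series kernel of [1], a strictly monotone function of one $\ell_1$ distance. The number of remaining correlations is
$$q_n=\binom n4+\binom n6+\dots=2^{n-1}-1-\binom n2 .$$

### 2.2. The Recovery Threshold

Up to translation there are $(n-1)N$ unknowns. The distances may supply as few as $n-1$ independent equations, which happens when all features order the records in the same way. This suggests comparing $q_n$ with $(n-1)(N-1)$.

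**Theorem 1.** Let $N\ge6$ and $\gamma>0$.

(a) If $q_n>(n-1)(N-1)$, then Lebesgue-almost every $X\in\mathbb R^{n\times N}$ is exposed.

(b) If $q_n<(n-1)(N-1)$, then there is a nonempty open set of matrices each of which shares its law with uncountably many inequivalent matrices.

No assumption is placed on the competing matrix $Y$ in (a). The conclusion holds with probability one for any data distribution that has a density, however correlated the features are.

The ratio $q_n/(n-1)$ is nondecreasing, since $q_n$ is convex and $q_1=0$. So the condition in (a) reads $n\ge n_0(N)$, where
$$n_0(N)=\log_2N+\log_2\log_2N+O(1).$$

**Corollary 1.** Let $N\ge 6$ and $n\ge n_0(N)$. There is an estimator, using only the hashes, which for almost every $X$ recovers $X$ up to equivalence with error $O(M^{-1/2})$ in probability. The constant depends on $X$.

### 2.3. How the Corners Identify the Data

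The term $k$ of (1) has a corner wherever a column of $X$ is orthogonal to $k$. Freezing all the signs inside $\|X^Tk\|_1$ at a typical $X$ gives analytic functions. If there are more of them than unknowns, they satisfy an analytic relation.

We then move $X$ across exactly one relevant corner, with $k$ large. The relation changes by an exponentially small amount, and the exponent is a linear function of the data. Since the relation involves only observable quantities, this linear function is observable too. Varying the corner gives enough linear functions to recover a group of records, and an induction joins the groups.

Treating a densely singular series as smooth on a Diophantine set is an idea from Borel's monogenic functions and from KAM theory [11]. The independence argument in Lemma 1 is standard in metric number theory [12].

## 3. ATTACK SETUP AND RESULTS

Theorem 1 gives no explicit bound on the number of bits or on the running time. This section bounds both for random data.

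### 3.1. Data Model

The entries of $X$ are independent and uniform on $[0,1]$. We take $\gamma=\lambda/N$ with $\lambda>0$ fixed. This is the scale at which typical kernel values stay away from both 0 and 1.

### 3.2. The Attack

Fix a number of levels $\ell$, divisible by 10, and a small $\eta>0$. Bit $m$ defines the set $B_m=\{x\in[0,1]^N:h(a_m\cdot x+u_m)=1\}$. Let $\hat\mu$ be the empirical measure of the records. The server can evaluate $\hat\mu$ on Boolean combinations of these sets.

1. Call bit $m$ *repeated* if $\hat\mu(B_m\triangle B_{m'})\le3\eta$ for at least two other bits $m'$.
2. List the *ladders*. These are sequences $B^1,\dots,B^{\ell-1}$ of repeated bits with $|\hat\mu(B^t)-t/\ell|\le3\eta$ for all $t$, and $\hat\mu(B^t\setminus B^{t'})\le3\eta$ for all $t<t'$.
3. Group two ladders together if their middle sets agree on more than $3/4$, or fewer than $1/4$, of the records.
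4. From each group take one ladder, and output the column with entries $\ell^{-1}\#\{t:x_i\notin B^t\}$.

The attack works because a single coordinate often dominates a heavy-tailed projection, a fact also used in compressed sensing with a known matrix [13]. The grouping resembles overlap clustering in dictionary learning [14].

### 3.3. Results

**Theorem 2.** For all $\lambda,\varepsilon>0$ there are $\ell,\eta,C$ with the following property. Suppose $n\ge C\log N$, and run the attack on $M=\lceil CN\log N\rceil$ bits per record. It takes polynomial time. With probability tending to one as $N\to\infty$, it outputs exactly $N$ columns, and after permuting them and replacing some columns $c$ by $1-c$,
$$\max_{j\le N}\ \frac1n\sum_{i=1}^n|\hat X_{ij}-X_{ij}|\le\varepsilon .$$

## 4. DISCUSSION

The kernel matrix is equivalent to $\binom n2$ piecewise linear functions of the data. It therefore cannot determine a generic data set while $n<2N$. Table 1 compares this bound with Theorem 1.

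| Dimension $N$ | Threshold for the hashes | Lower bound for the kernel matrix |
|---|---|---|
| 128 | 12 | 256 |
| 1,024 | 15 | 2,048 |
| 6,553 | 18 | 13,106 |
| 1,000,000 | 26 | 2,000,000 |

**Table 1.** Number of records needed to determine almost every data set.

The Gaussian hash always hides a rotation, which mixes the features. Above the threshold, the Cauchy hash hides only their names, signs and offsets. If two of the records are known, these are generically fixed as well, and every other record is determined outright.

The results have limits. The constant in Corollary 1 is not effective, so we do not claim that 18 recordings can be recovered from the $2^{16}$ bits used in [1]. Theorem 2 assumes uniform data, and its running-time exponent depends on $\varepsilon$. We have run no experiments. Finally, the case $q_n=(n-1)(N-1)$ remains open. It first occurs at $N=8$ and $N=14{,}555$, and it leaves the threshold uncertain by one.

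## 5. CONCLUSIONS

The one-bit Cauchy hash reveals much more than the kernel it approximates. About $\log_2N$ records under one key determine the raw feature values, at the threshold predicted by counting equations. For random data, approximate recovery is also efficient. Keeping the key secret is therefore not enough to make this hash private.

## APPENDIX

### A. Proof of Proposition 1, and Notation

The correlations of a random sign vector determine its law. Those of odd order vanish here, as the shift $u\mapsto u+1$ shows. The square wave has Fourier series $\sum_{m\text{ odd}}\frac{2\mathrm i}{\pi m}e^{\mathrm i\pi mt}$, whose Abel means are bounded by 1 and converge to $h$ off the integers. Insert these means in $\prod_{i\in S}b_i$. Averaging over $u$ keeps the terms $k\in\Lambda_S$, and averaging over $a$ gives $e^{-\pi\gamma\|X^Tk\|_1}$. Under either hypothesis (1) converges absolutely, so we may pass to the limit. ∎

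Until Appendix F, scale the data so that $\pi\gamma=1$, and centre them. The columns $c_1,\dots,c_N$ of $X$ then lie in $V=\{\kappa\in\mathbb R^n:\sum_i\kappa_i=0\}$. The data space $V^N$ has dimension $D=(n-1)N$ and carries the Frobenius inner product. Equivalence now means $Y=Xg$ for a signed permutation matrix $g$. Let $V_S\subseteq V$ consist of the vectors supported on $S$, and let $X_S$ be the orthogonal projection of $X$ onto $V_S^N$.

For $N\ge6$ we have $q_{N+1}>N(N-1)$, so $n_0(N)\le N+1$. We assume $n\le N+1$, except in Step 4 of Appendix E. We use two regularity facts.

**(F1)** $F$ is Hölder of every exponent below 1. Indeed, replacing $x_i$ by $y_i$ changes $b_i$ with probability at most $\mathbb E\min(1,|a\cdot(x_i-y_i)|)$.

A *wall* $(k,j)$ is a hyperplane $\{Z:k\cdot z_j=0\}$, where $z_j$ is column $j$ of $Z$ and $k\in V$ is a primitive integer vector. Its *height* is $|k|$, and its *order* is the size of the support of $k$.

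**(F2)** Near a matrix $X$ of rank $n-1$, the series (1) converges in Lipschitz norm. If $X$ also lies on no wall, each term is smooth near $X$. In that case $F-DF(X)$ has arbitrarily small Lipschitz constant on small balls about $X$.

### B. Generic Data

Put $\delta_s(R)=R^{1-s}/\log R$.

**Lemma 1.** Almost every $X$ has the following properties. We call such an $X$ *generic*.

- **(G1)** For every $S$, any $|S|-1$ columns of $X_S$ are linearly independent. The $\ell_1$ distances between records are distinct. The entries of $x_1-x_2$ have distinct nonzero absolute values.
- **(G2)** For some $c>0$, we have $|k\cdot c_j|\ge c|k|^{-n}$ for every wall $(k,j)$.
- **(G3)** For every even $s\ge4$, every $C$ and all large $R$, at most one wall of order at most $s$ and height at most $CR$ passes within $C\delta_s(R)$ of $X$.
- **(G4)** Let $s=|S|\ge4$ be even, and let $\kappa\in V_S$ be a unit vector orthogonal to $c_j$. Then there are walls $(k_m,j)$ at distance $O(\delta_s(|k_m|))$ from $X$, with $k_m\in\Lambda_S$, $|k_m|\to\infty$ and $k_m/|k_m|\to\kappa$.

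*Proof.* We may work in a bounded ball. Property (G1) fails only on finitely many hypersurfaces. Property (G2) follows from the Borel–Cantelli lemma.

For (G3), put $r=s-1\ge3$. The $\delta$-neighbourhoods of two walls at angle $\theta$ meet in volume $O(\delta^2/\sin\theta)$. Walls in different columns are orthogonal. For distinct walls $(k,j)$ and $(k',j)$ of height at most $R$,
$$\sin\theta=\frac{\operatorname{dist}(k',\mathbb Rk)}{|k'|}\ge R^{-2}.$$

Fix $k$. The vectors $k'$ lie in finitely many lattices of rank $r$. There are $O(R)$ of them within distance 1 of $\mathbb Rk$, and they contribute $O(R^3)$ to $\sum1/\sin\theta$. For dyadic $\rho\le R$ there are $O(R\rho^{r-1})$ at distance between $\rho$ and $2\rho$, and they contribute $O(R^2\rho^{r-2})$. The total is $O(R^r)$.

There are $O(R^r)$ choices of $k$, so (G3) fails at scale $R$ on a set of volume
$$O_C\big(R^{2r}\delta_s(R)^2\big)=O_C(1/\log^2R).$$
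This is summable over powers of two. Other values of $R$ are covered by enlarging $C$.

For (G4), take $S=\{1,\dots,s\}$ and put $\alpha_i=(X_{ij}-X_{sj})/(X_{s-1,j}-X_{sj})$ for $i\le s-2$. For $k=(w,k_{s-1},k_s)\in V_S$ we have
$$k\cdot c_j=(X_{s-1,j}-X_{sj})(w\cdot\alpha+k_{s-1}).$$
Fix a narrow open cone in $\mathbb R^{s-2}$. The primitive vectors $w$ with odd entries have positive density in it, because $s-2\ge2$. They are also pairwise linearly independent. For $\alpha$ uniform on $(\mathbb R/2\mathbb Z)^{s-2}$, the events
$$\operatorname{dist}(w\cdot\alpha,\,1+2\mathbb Z)<|w|^{2-s}/\log|w|$$
are therefore pairwise independent, and their probabilities have infinite sum. By the Borel–Cantelli lemma for pairwise independent events, almost surely infinitely many occur.

Each occurrence supplies an odd $k_{s-1}$, and then $k_s$ is odd because $s$ is even. The resulting $k\in\Lambda_S$ is primitive and satisfies $|k\cdot c_j|/|k|=O(\delta_s(|k|))$, with a constant depending only on $X$. Apply this to a countable base of cones. The first $s-2$ coordinates parametrize $V_S\cap c_j^\perp$, so every direction $\kappa$ is reached. ∎

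Let $X$ be generic and $|S|\ge4$. The hyperplanes $c_j^\perp$ cut $V_S$ into *chambers*, each with a sign vector $\sigma\in\{\pm1\}^N$. A *facet matrix* is a matrix $\kappa\sigma^T$, where $\kappa$ is a unit vector in the relative interior of a facet of the chamber $\sigma$.

The facet matrices span $V_S^N$. Indeed, the facets of each chamber span $V_S$, and the sign vectors span $\mathbb R^N$ because crossing $c_j^\perp$ changes only entry $j$.

### C. Frozen Series and Their Relations

For generic $X$, put $v_X(k)=k\,\operatorname{sgn}(X^Tk)^T$ and define the *frozen series*
$$F^X_S(Z)=\sum_{k\in\Lambda_S}\frac{e^{-\langle v_X(k),Z\rangle}}{\Pi_S(k)} .$$
It depends only on $Z_S$, and it has the same value and derivative at $X$ as $F_S$.

There is a complex ball $\mathcal B$ about $X$ such that $\operatorname{Re}\langle v_{X'}(k),Z\rangle\ge c|k|$ for all $Z\in\mathcal B$ and all generic $X'\in\mathcal B$. Hence all these $F^{X'}$ are holomorphic on $\mathcal B$. By (G2), $v_{X'}(k)\ne v_X(k)$ forces $|k|\ge c'|X'-X|^{-1/(n+1)}$. Therefore
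$$\sup_{\mathcal B}|F^{X'}-F^X|=O(|X'-X|^p)\quad\text{for every }p. \tag{2}$$
We call such a quantity *negligible*. Considering the first nonzero Taylor term gives the following principle.

**(V)** An analytic function that is negligible along a set of density one at $X$ vanishes identically near $X$.

A *family* $G$ is a finite list of linear functionals and distinct functions $F_T$. We obtain $G^X$ by freezing the latter. The *type* of $X$ is the list of ranks of the derivatives at $X$ of all subfamilies. A generic $X$ is *regular* for $G$ if it is a density point of the generic points of its type. Almost every $X$ is regular.

At a regular $X$, each frozen subfamily has constant rank near $X$. To see this, take a minor of size exceeding the rank at $X$. By (2) and Cauchy's estimates it is negligible along the points of the same type, so it vanishes by (V).

A *circuit* at a regular $X$ is a family $(F_S,G)$ whose gradients at $X$ are minimally linearly dependent, where $s=|S|\ge4$ and every $F_T$ in $G$ has $|T|\le s$.

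Given a circuit, complete $G^X$ to a chart at $X$ by linear functionals $\zeta$. Let $X'$ be a nearby regular point of the same type. By (2), $(G^{X'},\zeta)$ is a chart on a fixed neighbourhood of $X$, and its image contains a fixed polydisc. The minors expressing the dependence of $(F_S^{X'},G^{X'})$ vanish near $X'$, and hence on $\mathcal B$. So in this chart $F_S^{X'}$ does not depend on $\zeta$, and
$$F_S^{X'}=\Psi^{X'}\circ G^{X'} \tag{3}$$
on a fixed neighbourhood of $X$. The functions $\Psi^{X'}$ are holomorphic on a fixed polydisc about $G(X)$, and they converge uniformly to $\Psi^X$ as $X'\to X$. By minimality, every first partial derivative of $\Psi^X$ at $G(X)$ is nonzero.

**Lemma 2.** Let $(F_S,G)$ be a circuit at $X$. Let $R_m\to\infty$, and let $X_m$ be regular points of the same type with $|X_m-X|=O(\delta_s(R_m))$. For real $Z$ near $X$, put
$$f_m(Z)=-\frac1{R_m}\log\big|(\Psi^{X_m}-\Psi^X)(G^X(Z))\big| .$$

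(i) Off a hyperplane, a subsequence of $f_m$ converges pointwise, either to $+\infty$ or to the minimum of two linear functions.

(ii) Let $\kappa\sigma^T$ be a facet matrix for $S$, and let $\sigma'$ be the chamber across that facet. Then $R_m$ and $X_m$ can be chosen, with $X_m$ in any given set of density one at $X$, so that the limit is
$$\min\big(\langle\kappa\sigma^T,Z\rangle,\ \langle\kappa\sigma'^T,Z\rangle\big). \tag{4}$$

*Proof.* By (3), the difference inside the logarithm equals
$$(F_S^{X_m}-F^X_S)(Z)-\big[\Psi^{X_m}(G^{X_m}(Z))-\Psi^{X_m}(G^X(Z))\big].$$
The linear members of $G$ do not change. Integrating $\nabla\Psi^{X_m}$ along a segment therefore writes this as
$$\sum_T\nu_{T,m}(Z)\,(F_T^{X_m}-F_T^X)(Z), \tag{5}$$
where $T$ runs over the sets in the circuit. For $Z$ near $X$ and large $m$, every $|\nu_{T,m}(Z)|$ lies between two positive constants.

A term $k\in\Lambda_T$ contributes to (5) only if it is an odd multiple of a primitive vector of $\Lambda_T$ one of whose walls separates $X_m$ from $X$. Let $(k_m,j)$ be such a wall of least height, taking the height to be infinite if there is none. Since $X$ lies on no wall, $|k_m|\to\infty$. Terms with $|k|\ge H$ contribute $O(e^{-cH})$ in total, for some $c>0$. So if $|k_m|/R_m$ is unbounded, a subsequence of $f_m$ tends to $+\infty$.

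Otherwise, pass to a subsequence on which $|k_m|/R_m\to\rho\in[0,\infty)$ and $k_m/|k_m|\to\kappa$. We may also keep $j$, the support $T$ of $k_m$, and $\sigma=\operatorname{sgn}(X^Tk_m)$ fixed. By (G3), the least height of any other separating wall of order at most $s$, divided by $R_m$, tends to infinity. In particular $\sigma'=\operatorname{sgn}(X_m^Tk_m)$ differs from $\sigma$ only in entry $j$. Up to an error $O(e^{-CR_m})$ for every $C$, the sum (5) equals
$$\frac{2\nu_{T,m}(Z)}{\Pi_T(k_m)}\sum_{t=1,3,\dots}t^{-|T|}\Big(e^{-t\langle k_m\sigma'^T,Z\rangle}-e^{-t\langle k_m\sigma^T,Z\rangle}\Big).$$
If $\kappa\cdot z_j\ne0$, the gap between the two exponents tends to infinity, so one exponential with $t=1$ dominates. Also $\log|\Pi_T(k_m)|=O(\log R_m)$. Thus $f_m$ tends to $\rho$ times (4), which proves (i).

For (ii), take the walls $(k_m,j)$ given by (G4) and set $R_m=|k_m|$. For a suitable $C$, a fixed fraction of the ball of radius $C\delta_s(R_m)$ about $X$ lies beyond the wall. By density, we can choose $X_m$ in that part. By (G3) this wall is the lowest one, so the computation above applies with $\rho=1$. ∎

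### D. Matching Two Frozen Series

**Lemma 3.** Let $X,Y$ be generic with the same pairwise distances, and let $|S|\ge4$ be even. Let $L:V^N\to V_S^N$ be linear and onto, with $LY=X_S$ and $F_S^X(LW)=F_S^Y(W)$ for all $W$ near $Y$. Then $Y_S=X_Sg$ for a signed permutation matrix $g$.

*Proof.* The adjoint $L^*$ is injective. Hence the frequencies $L^*v_X(k)$, for $k\in\Lambda_S$ taken up to sign, are distinct. So are the frequencies $v_Y(k)$. Choose $W$ near $Y$ on which distinct members of the two lists take distinct values.

At $tW$, both sides of the hypothesis are Dirichlet series in $t$, absolutely convergent for $t>0$. They agree near $t=1$, and so they agree term by term. Thus for each $k\in\Lambda_S$ there is $k'\in\Lambda_S$ with
$$L^*v_X(k)=v_Y(k'),\qquad \Pi_S(k')=\Pi_S(k).$$

Fix a chamber $\sigma$ of $X$, and let $\Theta\kappa$ be the first column of $L^*(\kappa\sigma^T)$. Then $\Theta k=\pm k'$ for the points of $\Lambda_S$ in the chamber, and these points are Zariski dense in $V_S$. So the linear map $\Theta$ preserves $V_S$ and the polynomial $\Pi_S$.

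By unique factorization, $\Theta$ permutes the coordinates up to scalars. The only linear relation among the coordinates is $\sum\kappa_i=0$, so the scalars are equal, and hence they are $\pm1$. Thus $k'=\pm\tau k$ throughout the chamber, for a permutation $\tau$ of $S$. On an open subcone, $\operatorname{sgn}(Y^T\tau k)$ is a constant $\tilde\sigma$. By linearity,
$$L^*(\kappa\sigma^T)=(\tau\kappa)\tilde\sigma^T\qquad\text{for all }\kappa\in V_S .$$

We next show that $\tau$ does not depend on the chamber. By (G1), two adjacent chambers are among four that surround a face of codimension two. Their sign vectors are pairwise non-proportional and satisfy $\sigma_1-\sigma_2+\sigma_3-\sigma_4=0$. It follows that
$$\sum_{a=1}^4(-1)^a(\tau_a\kappa)\tilde\sigma_a^T=0 .$$
Since $L^*$ is injective, the $\tilde\sigma_a$ are also pairwise non-proportional. Any three such sign vectors are linearly independent, because no three vertices of a cube are collinear. So the $\tilde\sigma_a$ satisfy at most one linear relation, up to scale.

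Every row of the last display is such a relation, for every $\kappa$. Hence the maps $\tau_a$ are proportional on $V_S$. Applying them to the vectors $|S|e_i-\mathbf 1_S$ shows that they are equal. So one $\tau$ serves for all chambers.

Pairing $L^*v_X(k)=v_Y(\tau k)$ with $Y$ gives $\|X^Tk\|_1=\|Y^T\tau k\|_1$ on $\Lambda_S$. By homogeneity and continuity this holds on $V_S$. Take $k=e_i-e_{i'}$. The distances are distinct and are shared by $X$ and $Y$, so $\tau$ fixes every pair and is the identity.

Finally, the corners of $\kappa\mapsto\sum_j|\kappa\cdot c_j|$ on $V_S$ give the directions of the columns of $X_S$, and the jumps of its gradient give their lengths. The same holds for $Y_S$, so the two matrices have the same columns up to order and sign. ∎

### E. Proof of Theorem 1 and Corollary 1

In Steps 1 to 3, take $n=n_0(N)$.

**Step 1: finding a circuit.** Let $\mathcal P$ be a partition of the records into $p$ blocks. A set is *crossing* if it lies in no block. Let the family $G_{\mathcal P}$ consist of:

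- linear coordinates for $X_I$, for each block $I$;
- $F_T$ for $p-1$ fixed pairs $T$ that join the blocks in a tree;
- $F_T$ for every even crossing $T$ with $|T|\ge4$.

At a generic point, the first two groups have independent gradients, because $V$ is the direct sum of the corresponding spaces $V_I$ and $V_T$. Since $q_n/(n-1)$ is nondecreasing, the third group has size
$$q_n-\sum_Iq_{|I|}\ \ge\ \frac{p-1}{n-1}\,q_n .$$
If $p\ge2$, this exceeds $(p-1)(N-1)$. The family then has more than
$$(n-p)N+(p-1)+(p-1)(N-1)=D$$
members. So at every regular point it contains a minimally dependent subfamily, which must meet the third group. Taking the largest set in that subfamily gives a circuit $(F_S,G)$ with $S$ crossing.

**Step 2: $DF(X)$ is injective almost everywhere.** Let $X$ be regular for $F$ and for every $G_{\mathcal P}$. Let $\mathcal R(Z)$ be the span of all the gradients $\nabla F_T^X(Z)$. Its dimension is constant near $X$. Put $i$ and $i'$ in the same block if $V^N_{\{i,i'\}}\subseteq\mathcal R(Z)$ for all $Z$ near $X$. This defines a partition.

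Suppose there are at least two blocks, and take the circuit from Step 1. The functions $f_m$ of Lemma 2 depend on $Z$ only through $G^X(Z)$, and so does their limit (4). Hence each facet matrix lies in the span of $\nabla G^X(Z)$ for $Z$ in an open half-ball at $X$. That span is contained in $\mathcal R(Z)$.

Membership in $\mathcal R(Z)$ is expressed by the vanishing of analytic minors, so it extends to all $Z$ near $X$. The facet matrices span $V_S^N$, so $S$ lies in one block, a contradiction. Therefore there is only one block, and $\mathcal R(X)=V^N$.

**Step 3: global uniqueness.** Let $\mathcal G$ be the set of generic points where $DF$ is injective. By (F2), it is covered by countably many closed balls on which $F$ is bi-Lipschitz.

The image under $F$ of the null set $V^N\setminus\mathcal G$ has $D$-dimensional Hausdorff measure zero. For matrices of rank $n-1$ this follows from (F2). The other matrices form a set of dimension at most $D-1$, and for them it follows from (F1). So almost no $X$ shares its law with a point outside $\mathcal G$.

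Suppose (a) fails. Then some pair of the balls gives a set $E$ of positive measure and a bi-Lipschitz map $\phi$ on $E$, such that $F\circ\phi=F$ and $\phi(X)$ is never equivalent to $X$.

Consider partitions with this property: on a subset of $E$ of positive measure, $X_I$ is a fixed linear function of $\phi(X)$ for every block $I$. The partition into singletons qualifies. Choose one, $\mathcal P$, with the fewest blocks, and replace $E$ by that subset.

Rewriting the linear members of $G_{\mathcal P}$ in terms of $\phi(X)$ gives a family $\tilde G_{\mathcal P}$ with $G_{\mathcal P}=\tilde G_{\mathcal P}\circ\phi$ on $E$. Shrink $E$ again so that:

- every point of $E$ is a density point of $E$;
- the points of $E$ lie in $\mathcal G$ and are regular of a single type for $G_{\mathcal P}$;
- their images lie in $\mathcal G$ and are regular of a single type for $\tilde G_{\mathcal P}$.

Fix $X\in E$ and put $Y=\phi(X)$. Choose a linear map $P$ with $P\,DF(Y)$ invertible, and define the analytic map $\Phi=(PF^Y)^{-1}\circ PF^X$ near $X$. By (2) at $X$ and at $Y$, the difference $\Phi-\phi$ is negligible along $E$. Then (2) and (V) give
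$$F^X=F^Y\circ\Phi,\qquad G_{\mathcal P}^X=\tilde G_{\mathcal P}^Y\circ\Phi\qquad\text{near }X. \tag{6}$$
The first identity shows that $D\Phi(X)$ is invertible.

*Suppose $\mathcal P$ has at least two blocks.* Take a circuit $(F_S,G)$ at $X$ with $S$ crossing. By (6), the corresponding family $(F_S,\tilde G)$ is a circuit at $Y$. Let $\Psi$ and $\tilde\Psi$ denote their relations (3).

For $X'\in E$ near $X$, identity (6) at $X'$ shows that $\Psi^{X'}=\tilde\Psi^{\phi(X')}$ near $G(X')$. By the identity theorem, they agree on a fixed polydisc about $G(X)$.

Given a facet matrix $\kappa\sigma^T$, choose $X_m\in E$ as in Lemma 2(ii). Since $\phi$ is Lipschitz, $|\phi(X_m)-Y|=O(\delta_s(R_m))$. So Lemma 2(i) applies at $Y$, and the functions $\tilde f_m$ it concerns satisfy $f_m=\tilde f_m\circ\Phi$.

Comparing limits, $\langle\kappa\sigma^T,Z\rangle$ equals a linear function of $\Phi(Z)$ on an open set. By analyticity, this holds for all $Z$ near $X$. The facet matrices span $V_S^N$, so $Z_S=L\Phi(Z)$ near $X$ for a linear map $L$ onto $V_S^N$. By (6), Lemma 3 applies and gives $Y_S=X_Sg$.

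There are finitely many pairs $(S,g)$, so one pair serves on a subset of $E$ of positive measure. On that subset the blocks meeting $S$ can be merged. This contradicts the choice of $\mathcal P$.

*Suppose $\mathcal P$ has one block.* By (6), $Z$ is a linear function of $\Phi(Z)$. So Lemma 3 gives $Y_S=X_Sg_S$ for every four-element set $S\supseteq\{1,2\}$. By (G1), the equation $y_1-y_2=(x_1-x_2)g_S$ determines $g_S$. Hence all the $g_S$ coincide and $Y$ is equivalent to $X$, again a contradiction. This proves (a) for $n=n_0(N)$.

**Step 4: more records, and Corollary 1.** For $n>n_0(N)$, apply the result to every set of $n_0(N)$ records containing the first two. As above, the signed permutations coincide. This proves (a).

Now let $X$ be exposed, with each of these subsets in $\mathcal G$. If $F(Y_m)\to F(X)$, the pairwise distances converge, so $Y_m$ is bounded. By continuity, all its limit points are equivalent to $X$. Together with the local bi-Lipschitz bounds, this gives
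$$|F(Y)-F(X)|\ge c(X)\min\Big(1,\ \min_g|Yg-X|\Big)\quad\text{for all }Y,$$
with $c(X)>0$. The empirical correlations estimate $F(X)$ with error $O(M^{-1/2})$ in probability. Choosing $Y$ to minimize the distance from $F(Y)$ to this estimate, to within $M^{-1/2}$, proves Corollary 1.

**Step 5: part (b).** Here $n\le N$. Consider the open set of matrices of rank $n-1$ whose columns are strictly increasing. On it, every distance is a sum of distances between consecutive records. So off the walls,
$$\operatorname{rank}DF\le q_n+n-1<D .$$
Choose a point of this set, off the walls, where the rank takes its largest value $r$. By (F2), some $r$ components of $F$ and $D-r$ linear functionals form a bi-Lipschitz chart around it. By maximality, the gradients of the other components of $F$ lie in the span of the chosen $r$ gradients almost everywhere nearby.

On a box in this chart, $F$ is thus Lipschitz, with almost everywhere zero derivative in the last $D-r$ variables. Hence it does not depend on them. Equivalence classes in $V^N$ are finite, so (b) follows. ∎

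### F. Proof of Theorem 2

Take $\ell\ge2/\varepsilon$, then $\eta$ small in terms of $\ell$, then $C$ large. Enumerating the ladders takes polynomial time. Let $\mu$ be the uniform measure on $[0,1]^N$, and let $T_{j,t}$ be the set where coordinate $j$ is at most $t/\ell$. Write $B\approx B'$ if $\mu(B\triangle B')=O(\eta)$, with an absolute constant.

The data are independent of the key. By Hoeffding's inequality, with high probability $|\hat\mu-\mu|\le\eta$ on every Boolean combination of two of the sets $B_m$ and $T_{j,t}$.

**Every feature has a ladder.** Fix $j,t$, and put $\eta'=\eta/16$. With probability at least $c/N$, a given projection has $a_j\in[-\frac12,-\frac14]$.

Independently, its other entries have Euclidean norm at most $\eta'$ with probability bounded below. Indeed, for a small constant $\tau$ they are all at most $\tau$ in absolute value with probability bounded below. Given this, their expected sum of squares is $O(\lambda\tau)$, and Markov's inequality applies.

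If also $u$ falls in a suitable interval of length $\eta'$, then
$$a\cdot x+u\equiv1+a_j(x_j-t/\ell)+\xi\pmod 2 .$$
Here $x_j$ is coordinate $j$ of $x$, the term $\xi$ does not depend on it, and $\mathbb E_\mu|\xi|\le2\eta'$. The bit agrees with $T_{j,t}$ whenever $|\xi|<|x_j-t/\ell|/4$. So it is within $\eta$ of $T_{j,t}$ in measure.

For large $C$, with high probability every pair $(j,t)$ has three such bits. These bits are repeated, and they form a ladder for each $j$.

**Every repeated bit depends essentially on one feature.** Let $J_m=\{j:|a_{mj}|>N^{-0.1}\}$. Each index belongs to $J_m$ with probability $O(N^{-0.9})$. With high probability the following three statements hold.

- No three of the sets $J_m$ share two indices. The expected number of exceptions is $O(M^3N^{2-5.4})$.
- Every $a_m$ has an entry of absolute value at least $N^{-0.01}$. Each fails with probability at most $e^{-cN^{0.01}}$.
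- Every $m$ satisfies $\sum_{j\notin J_m}a_{mj}^2\le N^{-0.05}$. This follows from Bernstein's inequality, since the mean is $O(N^{-0.1})$ and the terms are at most $N^{-0.2}$.

Setting the coordinates outside $J_m$ to $\frac12$ changes $a_m\cdot x$ by at most $N^{-0.025}$ in mean. The largest entry contributes an independent term whose density modulo 1 is $O(N^{0.01})$. So $B_m$ is within $o(1)$ of a set that depends only on the coordinates in $J_m$.

Let bit $m$ be repeated, with partners $m'$ and $m''$. Its indicator is within $O(\eta)$ in $L^1(\mu)$ of its conditional expectation given each of $J_m$, $J_{m'}$ and $J_{m''}$. These three operators are contractions, and their product is conditioning on $J_m\cap J_{m'}\cap J_{m''}$. So the indicator is within $O(\eta)$ of a function of a single coordinate $j$.

By Fubini's theorem we can fix the other coordinates so that $B_m\approx\{x:x_j\in W\}$, where
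$$W=\{y\in[0,1]:h(a_{mj}y+u')=1\}$$
for some $u'$.

**Every ladder consists of thresholds.** Suppose two sets of a ladder, with $t<t'$, belonged to different coordinates. Then $\mu(B^t\setminus B^{t'})\ge\ell^{-2}-O(\eta)$, which is impossible. So a ladder gives sets $W_\theta\subseteq[0,1]$, for $\theta=t/\ell$, on a single coordinate. They have measure $\theta+O(\eta)$ and are nested up to $O(\eta)$.

Each $W_\theta$ and its complement consist of alternating runs of equal length. If either has a complete run inside an interval, it fills at least one third of that interval. Otherwise it meets the interval only in pieces at the two ends.

Hence $W_\theta$ for $\theta\le0.3$, and the complement of $W_\theta$ for $\theta\ge0.7$, consist of end pieces of $[0,1]$. The set $W_{0.3}$ is nearly disjoint from the complement of $W_{0.7}$, so up to $O(\eta)$ they occupy opposite ends. After a reflection if necessary, nesting gives $W_\theta\approx[0,\theta]$ for all these $\theta$.

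For $0.3<\theta<0.7$, the set $W_\theta$ covers all but $O(\eta)$ of $[0,0.3]$. By the same dichotomy it contains $[O(\eta),\,0.3-O(\eta)]$, and likewise it misses $[0.7+O(\eta),\,1-O(\eta)]$. Its runs are therefore longer than $0.29$. Between $0.29$ and $0.71$ it changes at most twice, and an odd number of times, so exactly once. Again $W_\theta\approx[0,\theta]$.

**The output.** The middle sets of two ladders on the same feature agree on a fraction of the records within $O(\eta)$ of 0 or 1. For different features the fraction is $\frac12+O(\eta)$. So step 3 produces exactly one group for each feature. Exact thresholds would give each entry, or its reflection, to within $1/\ell$. The ladder adds a mean error of $O(\eta)$, so the total is at most $\varepsilon$. ∎
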